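# Why the (1+1) ES using isotropic mutations is slow on a two-block quadratic form: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the (1+1) evolution strategy (ES) with Gaussian mutations and the phase-based $\frac15$-rule on

$$f(x)=\xi\,(x_1^2+\dots+x_{n/2}^2)+x_{n/2+1}^2+\dots+x_n^2,$$

where $\xi=\mathrm{poly}(n)$ and $\xi\to\infty$. Jägersküpper (2006) studied runs that start near the subspace of the last $n/2$ coordinates with a suitable step size. He proved that, with overwhelming probability, such a run takes $\Theta(b\,\xi\,n)$ steps to divide $f$ by $2^b$, for $1\le b=\mathrm{poly}(n)$.

We give a short, self-contained proof of this theorem. The lower bound follows from a one-step inequality for the Newtonian potential of the last $n/2$ coordinates. The inequality holds for every step size and wherever the potential is finite. Hence the trajectory need not be located, and the lower bound extends to every adaptation of isotropic mutations. The upper bound follows by counting the increases and decreases of the step size.

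*MSC:* 68W40; 90C56; 90C59

*Keywords:* Evolution strategy; Runtime analysis; Condition number; Superharmonic function

## 1. Introduction

Evolution strategies minimize a function on $\mathbb R^n$ by comparing its values at randomly perturbed points. When the perturbations prefer no direction, a badly conditioned function should slow them down: the steep directions force short steps, while the flat directions call for long ones. Quadratic forms are the natural place to make this precise.

Jägersküpper [9] did so for the form displayed in the abstract, and his main result [9, Theorem 9] is a runtime of $\Theta(b\,\xi\,n)$. The proof compares the level sets with osculating spheres in order to use his earlier analysis of the sphere function. This comparison is tight only in a narrow region. The hardest part of the proof therefore shows that the search stays in that region, by estimating the drift of a ratio of two distances and proving concentration over sub-phases of $n^{0.3}$ steps.

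Later work has mostly treated a rule that updates the step size after every mutation. For that rule, Akimoto, Auger and Glasmachers [1] gave a drift analysis on the sphere function. Morinaga et al. [11,12] proved, under conditions on the Hessian and on the rule, that the asymptotic speed on convex quadratics is at least of order smallest eigenvalue divided by trace. Their bound in the opposite direction is $1/n$, which shows no slowdown with $\xi$. A recent theorem of He [7] on smooth functions yields an expected runtime of $O(b\,\xi\,n)$, plus a term for the initial step size.

As for lower bounds, those in [10] hold for general isotropic sampling but do not involve the condition number. Golovin et al. [4] do capture the condition number, up to a logarithmic factor, for a single step from a certain region. None of these results gives the theorem of [9], and we know of no proof of its lower bound that avoids following the trajectory.

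The proof below avoids it. Selection acts almost as if it saw only the heavily weighted coordinates. If this were exactly so, the other coordinates would make unbiased isotropic moves, under which their Newtonian potential cannot grow in expectation. We show that the actual selection lets it grow by a factor of only $1+O(1/\xi)$ per step. Markov's inequality then gives the lower bound.

Several ingredients are borrowed. The splitting of a mutation into two blocks is from [9]. The Newtonian potential is the classical tool for proving transience of Brownian motion [13, Chapter 3], and bounding hitting times by exponential moments is standard in drift analysis [6]. Lemma 4 is a variant of [11, Lemma 6]. Counting step-size increases against decreases is familiar from direct search; see Gratton et al. [5]. The observation that a large step size either shrinks or produces progress is also used in [7]. The part we believe to be new is Lemma 6, together with the lower-bound proof it provides.

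### 1.1. The algorithm

The (1+1) ES holds one point $c\in\mathbb R^n$, initially a fixed $c_0\ne0$. A step consists of the following.

1. Draw a mutation vector $m$ and form the mutant $c'=c+m$.
2. If $f(c')\le f(c)$, the step is *successful* and $c'$ replaces $c$. Otherwise $c$ is kept.

We write $c_t$ for the point held after $t$ steps. The mutations are *isotropic* if, conditionally on the past, $m\neq0$ and the direction $m/|m|$ is uniform and independent of $|m|$. The distribution of $|m|$ may depend on the past in any way. A *Gaussian mutation* with step size $s>0$ is the special case $m=sg$, where $g$ is a fresh standard normal vector.

The *$\frac15$-rule* keeps $s$ fixed during a *phase* of $L$ steps. It then multiplies $s$ by $\alpha$ if more than $pL$ of these steps were successful, and by $\beta$ otherwise. The standard choice in [9] is $L=n$, $p=\frac15$, $\alpha=2$, $\beta=\frac12$. We allow all the variants mentioned there: any $L=\Theta(n)$ and any constants $0<p<\frac12$ and $0<\beta<1<\alpha$.

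### 1.2. The function scenario

Let $f(x)=x^\top Qx$ with $Q$ symmetric and positive definite. Rescaling $f$ does not affect the algorithm, so we take the smallest eigenvalue to be $1$. The largest eigenvalue $\xi$ is then the condition number. We put $\tau=\operatorname{tr}Q$. Diagonalizing $Q$ shows that

$$n\le\tau\le\xi n\qquad\text{and}\qquad f(x)\le|Qx|^2\le\xi f(x).\tag{1}$$

The runtime is

$$T_b=\min\{t: f(c_t)\le2^{-b}f(c_0)\}.$$

Since $f(c_t)$ never increases, $T_b\le t$ is equivalent to $f(c_t)\le 2^{-b}f(c_0)$.

Our main object is the *two-block form*

$$f(y,z)=\xi|y|^2+|z|^2,\qquad y,z\in\mathbb R^d,\quad n=2d,\quad\xi\ge1,\tag{2}$$

for which $\tau=(\xi+1)n/2$.

Section 2 collects the tools. Section 3 proves the upper bound whenever $\xi/\tau\to0$, which covers (2) as well as all forms of bounded condition number. Section 4 proves the lower bound for (2) and the main theorem, and Section 5 concludes.

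## 2. Preliminaries

Asymptotic notation refers to $n\to\infty$.

**Definition 1.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(n)}$.

This is stricter than the definition in [9], which allows $\exp(-\Omega(n^\varepsilon))$ for any constant $\varepsilon>0$.

We use two textbook inequalities.

*Hoeffding's inequality* [8], in its martingale form. Consider $L$ events adapted to a filtration, each with conditional probability at most $\gamma$ given the past. For $\varepsilon>0$, the probability that more than $(\gamma+\varepsilon)L$ of them occur is at most $e^{-2\varepsilon^2L}$.

*The mean value inequality for superharmonic functions* [2, Chapter 3]. Let $\psi>0$ be twice continuously differentiable on $\mathbb R^j\setminus\{0\}$, where $j\ge3$. Suppose that its Laplacian satisfies $\Delta\psi\le0$, and that $\psi(x)\to\infty$ as $x\to0$. Then, for $x\ne0$ and isotropic $m$,

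$$\mathsf E[\psi(x+m)]\le\psi(x).\tag{3}$$

The basic example is the Newtonian potential $\psi(x)=|x|^{2-j}$, for which $\Delta\psi=0$.

Both bounds of the main theorem use the following observation.

**Lemma 2.** *Let $G:\mathbb R\to[0,1]$ be non-increasing, and convex on $(0,\infty)$. Then $|G(a+u)-G(a)|\le|u|/a$ for all $a>0$ and $u\in\mathbb R$.*

**Proof.** Only the case $0<|u|<a$ needs an argument. For $0<\eta<a-|u|$, monotonicity and convexity give

$$\frac{|G(a+u)-G(a)|}{|u|}\le\frac{G(\eta)-G(a)}{a-\eta}\le\frac1{a-\eta}.$$

Let $\eta\to0$. □

The lemma applies to $G(a)=\mathsf P\{X\ge a\}$ if $X$ has a density that is non-increasing on $(0,\infty)$, and also if $X=0$. The bound does not depend on the scale of $X$.

## 3. Fitness landscapes without a dominant direction (largest eigenvalue small compared with the trace)

We begin with a simple lower bound. It is not needed for the main theorem, but it shows the method of Section 4 in its plainest form.

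**Theorem 3.** *Suppose that $k:=\tau/(2\xi)-1$ is positive. For isotropic mutations with any adaptation, $\mathsf P\{T_b\le t\}\le2^{t-bk}$ for all $t\in\mathbb N$. In particular, if $\xi=O(1)$ and $b\ge1$, then $T_b=\Omega(bn)$ w.o.p. and in expectation.*

**Proof.** By (1),

$$\Delta(f^{-k})=2kf^{-k-2}\big(2(k+1)|Qx|^2-\tau f\big)\le0.$$

The value of $f^{-k}$ after a step is at most $f(c)^{-k}+f(c')^{-k}$. By (3), its expectation therefore at most doubles in each step. Markov's inequality gives the first claim. For the second, take $t=\lfloor bk/2\rfloor$ and note that $k=\Omega(n)$. □

For the upper bound we need to know that the gain of a Gaussian mutation is nearly normal. Let $\bar\Phi(a)$ be the probability that a standard normal variable is at least $a$. This function is $\frac12$-Lipschitz.

**Lemma 4.** *Consider a Gaussian mutation of $c\ne0$ with step size $s$. Put $\theta=s\tau/(2|Qc|)$ and $\delta=(2\xi/\tau)^{1/3}$. For every $v\ge0$,*

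$$\Big|\,\mathsf P\big\{f(c)-f(c')\ge2s|Qc|\,v\big\}-\bar\Phi(\theta+v)\Big|\le2\delta.$$

**Proof.** Expanding $f(c+sg)$ gives

$$f(c)-f(c')=2s|Qc|\,(N-\theta q),\qquad N=-\frac{\langle Qc,g\rangle}{|Qc|},\quad q=\frac{g^\top Qg}{\tau}.$$

Here $N$ is standard normal, while $q$ has mean $1$ and variance $2\operatorname{tr}(Q^2)/\tau^2\le\delta^3$. By Chebyshev's inequality, $\mathsf P\{|q-1|>\delta\}\le\delta$. Thus $\mathsf P\{N\ge v+\theta q\}$ lies between $\bar\Phi(\theta+v+\delta\theta)-\delta$ and $\bar\Phi(\theta+v-\delta\theta)+\delta$. Apply Lemma 2 with $a=\theta+v$ and $u=\pm\delta\theta$. □

**Theorem 5.** *Let $\xi=\mathrm{poly}(n)$, $\xi/\tau\to0$ and $1\le b=\mathrm{poly}(n)$. Let the (1+1) ES use Gaussian mutations and the $\frac15$-rule, with initial step size $\Theta(\sqrt{f(c_0)}/\tau)$. Then $T_b=O(b\tau)$ w.o.p.*

**Proof.** Let $r=s\tau/\sqrt{f(c)}$ be the normalized step size. Its initial value is $r_0=\Theta(1)$, and $\theta\le r/2$ by (1). Fix a constant $\varepsilon>0$ with

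$$\varepsilon\le r_0,\qquad3\varepsilon\le p,\qquad p+2\varepsilon<\tfrac12,$$

and let $n$ be so large that $\delta\le\varepsilon/8$. Lemma 4 bounds the probabilities, given the past, of two kinds of steps.

- A *short failure* is an unsuccessful step made with $r\le\varepsilon$. Its probability is at most $1-\bar\Phi(\varepsilon/2)+2\delta\le\frac12+\varepsilon$.
- A *weak success* is a successful step that lowers $f$ by less than $2\varepsilon s|Qc|$. Its probability is at most $\bar\Phi(\theta)-\bar\Phi(\theta+\varepsilon)+4\delta\le\varepsilon$.

Call a phase *regular* if it has at most $(\frac12+2\varepsilon)L$ short failures and at most $2\varepsilon L$ weak successes. By Hoeffding's inequality, each phase is regular with probability at least $1-2e^{-2\varepsilon^2L}$.

Suppose that the first $K$ phases are regular and that $T_b>KL$. We bound $K$ deterministically.

*The step size is never too small.* The value $r$ can fall only when $s$ is multiplied by $\beta$. A phase ending in this way has at least $(1-p)L>(\frac12+2\varepsilon)L$ unsuccessful steps, so one of them was made with $r>\varepsilon$. As $r$ does not fall within a phase, $r>\beta\varepsilon$ after the update. Hence $r\ge\beta\varepsilon$ throughout, including after the $K$th update.

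*There are few increases.* Let $U$ of the $K$ phases end with an increase of $s$. Each of them has at least $(p-2\varepsilon)L\ge\varepsilon L$ successes that are not weak. By (1), every such success lowers $f$ by at least

$$2\varepsilon s\sqrt{f(c)}=\frac{2\varepsilon r}{\tau}\,f(c)\ge\frac{2\beta\varepsilon^2}{\tau}\,f(c).$$

Therefore $2^{-b}<f(c_{KL})/f(c_0)\le\exp(-2\beta\varepsilon^3UL/\tau)$, which gives $U=O(b\tau/n)$.

*There are few decreases.* After the $K$th update,

$$\beta\varepsilon\le r\le r_0\,\alpha^U\beta^{K-U}\,2^{b/2}.$$

Taking logarithms gives $K-U=O(U+b)$.

Since $\tau\ge n$, we have shown that $K\le Cb\tau/n$ for a constant $C$ that does not depend on $K$. Now take $K=\lfloor Cb\tau/n\rfloor+1$. This is polynomial in $n$, so w.o.p. the first $K$ phases are all regular. In that case $T_b\le KL=O(b\tau)$. □

For $\xi=O(1)$, Theorems 3 and 5 recover the $\Theta(bn)$ result of [9, Theorems 2 and 4].

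## 4. Fitness landscapes with a heavy and a light block (arbitrary condition number)

From now on $f$ is the two-block form (2), with $d\ge3$. Theorem 3 gives only $\Omega(bn)$ here, because it lets the potential double in every step. We gain the factor $\xi$ by using a potential of the light block $z$ alone.

### 4.1. The potential in a single step

Write $c=(y,z)$ and $m=(m_1,m_2)$. Let $z'=z+m_2$ be the light block of the mutant, and let $z''\in\{z,z'\}$ be the light block after selection.

**Lemma 6.** *For every $c=(y,z)$ with $z\ne0$ and every isotropic mutation,*

$$\mathsf E\big[|z''|^{2-d}\big]\le\Big(1+\frac{2d}{(d-2)\,\xi}\Big)\,|z|^{2-d}.$$

**Proof.** Condition on the lengths $\rho_1=|m_1|$ and $\rho_2=|m_2|$, which are almost surely positive. The law of $m$ is invariant under separate rotations of the two blocks, so $m_1$ and $m_2$ are now independent and uniform on their spheres. Put

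$$h=\big(|z|/|z'|\big)^{d-2},\qquad D=|z'|^2-|z|^2.$$

Both are functions of $m_2$. We have $\mathsf E[D]=\rho_2^2$ by symmetry, and $\mathsf E[h]\le1$ by (3). Moreover, $1-h$ and $D$ have the same sign.

The step is successful if and only if $X\ge a+D$, where

$$X=-2\xi\langle y,m_1\rangle,\qquad a=\xi\rho_1^2.$$

The variable $X$ is a multiple of one coordinate of a uniform unit vector in $\mathbb R^d$. Such a coordinate has density proportional to $(1-u^2)^{(d-3)/2}$ on $(-1,1)$. Hence Lemma 2 applies to $G(u)=\mathsf P\{X\ge u\}$, whatever $y$ is. Averaging over $m_1$ first, we obtain

$$
\begin{aligned}
\mathsf E\big[(|z|/|z''|)^{d-2}\big]-1
&=\mathsf E\big[(h-1)\,G(a+D)\big]\\
&\le\mathsf E\big[(h-1)\,\big(G(a+D)-G(a)\big)\big]\\
&\le\frac{\mathsf E[(1-h)D]}{a}
=\frac{\rho_2^2+\mathsf E[-hD]}{\xi\rho_1^2}.
\end{aligned}\tag{4}
$$

The first inequality uses $\mathsf E[h]\le1$. The second uses Lemma 2 and $|h-1|\,|D|=(1-h)D$.

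We claim that

$$\mathsf E[-hD]\le\rho_2^2\,\mathsf E[h].\tag{5}$$

If $\rho_2\ge|z|$, this follows from $-D\le|z|^2\le\rho_2^2$. If $\rho_2<|z|$, we use $z=z'-m_2$ to write $-D=\rho_2^2-2\langle z',m_2\rangle$. It then suffices to show that $\mathsf E[h\langle z',m_2\rangle]\ge0$.

Consider the ball with center $z$ and radius $\rho_2$, which avoids the origin. The point $z'$ is uniform on its boundary, and $m_2/\rho_2$ is the outer unit normal there. So $\mathsf E[h\langle z',m_2\rangle]$ is a positive multiple of the outward flux of the vector field $w\mapsto|w|^{2-d}w$. This field has divergence $2|w|^{2-d}>0$, and the divergence theorem proves (5).

By (5) and $\mathsf E[h]\le1$, the right-hand side of (4) is at most $2\rho_2^2/(\xi\rho_1^2)$. It remains to remove the conditioning. The ratio $\rho_2^2/\rho_1^2$ depends only on the direction of $m$, so we may compute its mean for a standard normal $m$. It is then a quotient of two independent $\chi^2_d$ variables, with mean $d/(d-2)$. □

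### 4.2. The complete run

Lemma 6 asks nothing of $y$ or of the mutation length, so it can simply be iterated. Write $c_t=(y_t,z_t)$.

**Theorem 7.** *Let the (1+1) ES minimize (2) with $n\ge12$, using isotropic mutations with any adaptation. If $b>0$ and $f(c_0)\le2^{b/2}|z_0|^2$, then*

$$\mathsf P\{T_b\le b\,\xi\,n/100\}\le e^{-bn/40}.$$

**Proof.** Almost surely $z_t\ne0$ for all $t$. Since $d\ge6$, we have $2d/(d-2)\le3$ and $d-2\ge n/3$. Lemma 6 and induction give

$$\mathsf E\big[|z_t|^{2-d}\big]\le e^{3t/\xi}\,|z_0|^{2-d}.$$

If $T_b\le t$, then $|z_t|^2\le f(c_t)\le2^{-b}f(c_0)\le2^{-b/2}|z_0|^2$. By Markov's inequality,

$$\mathsf P\{T_b\le t\}\le e^{3t/\xi}\,2^{-b(d-2)/4}\le e^{3t/\xi}\,2^{-bn/12}.$$

Take $t=\lfloor b\xi n/100\rfloor$ and use $\frac{\ln2}{12}-\frac3{100}>\frac1{40}$. □

We arrive at the main result, which is Theorem 9 of [9].

**Theorem 8.** *Let the (1+1) ES with Gaussian mutations and the $\frac15$-rule minimize (2), where $\xi=\mathrm{poly}(n)$ and $\xi\to\infty$. Suppose that the initial step size is $\Theta(\sqrt{f(c_0)}/(n\xi))$ and that $|y_0|/|z_0|=O(1/\xi)$. Then, for $1\le b=\mathrm{poly}(n)$, w.o.p.*

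$$T_b=\Theta(b\,\xi\,n).$$

**Proof.** We have $\tau=\Theta(\xi n)$ and $\xi/\tau\le2/n$, so Theorem 5 gives the upper bound. For large $n$,

$$\frac{f(c_0)}{|z_0|^2}=1+\xi\,\frac{|y_0|^2}{|z_0|^2}=1+O(1/\xi)\le\sqrt2\le2^{b/2},$$

so Theorem 7 gives the lower bound. □

The assumptions $\xi\to\infty$ and $|y_0|/|z_0|=O(1/\xi)$ were used only to ensure $f(c_0)\le\sqrt2\,|z_0|^2$. They can therefore be replaced by the single weaker assumption $|y_0|/|z_0|\le1/(2\sqrt\xi)$.

## 5. Conclusion

The runtime $\Theta(b\,\xi\,n)$ rests on two independent one-step estimates, Lemmas 4 and 6. The proof needs no prior analysis of the sphere function, no curvature computation, no control of the ratio $|y_t|/|z_t|$, and no upper bound on the step size during the run. It also gives more than the original statement. The failure probability is $e^{-\Omega(n)}$ and the admissible starting region is larger. The lower bound has explicit constants and holds for every adaptation of isotropic mutations, with no growth restriction on $b$ or $\xi$. Thus, from the starting points considered, no other step-size rule can remove the factor $\xi$.

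Because the argument never locates the search point, it does not reproduce the auxiliary statements of [9] on where the trajectory settles and on the range of the success probabilities. Also, Lemma 6 uses the rotational symmetry within each block. We have not proved a lower bound matching Theorem 5 for a general spectrum.
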